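# Ellipsoidal and convex enclosures of multi-task full-conformal regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-task kernel regression, the full-conformal region has no closed form, so it is replaced by an ellipsoid that contains it. The added volume, called the thickness, is known to be $O(1/(\lambda n))$ when the inter-task covariance-matrix is given. This paper asks how much of that volume is due to the shape of the enclosure. For smooth losses, an explicit convex enclosure is shown to have expected thickness $O(1/(\lambda^4n^3))$, and both exponents are sharp. For fixed $\lambda$, with a known or an estimated covariance-matrix, the boundary of the full-conformal region converges at scale $1/n$ to a level of a Poisson arrangement of hypersurfaces. This gives exact limit laws for the thinnest enclosures: the best ellipsoid has thickness of order $n^{-1}$, and the best convex set has thickness of order $n^{-3}$. With Logcosh loss and Gaussian noise, the probability that the region is itself convex tends to a number strictly between 0 and 1.

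## 1. Introduction

Several related regression tasks can be learned together by regularized risk minimization in a Reproducing Kernel Hilbert Space (RKHS) of vector-valued functions (Micchelli and Pontil, 2005). Full-conformal prediction (Vovk et al., 2005) turns such a predictor into a region with guaranteed coverage, the **FullCP**-region. Since each candidate output requires a new fit, one looks for a simpler set that contains this region and so inherits its coverage.

For one task, such enclosures were derived from algorithmic stability by Ndiaye (2022) and Lee and Zhang (2025). Razafindrakoto, Celisse and Lacaille (2026a) named their excess volume the *thickness* and reduced it with influence functions. The same authors (2026b, hereafter RCL) treated several tasks with two ellipsoids: **StableCP** for a known inter-task covariance-matrix and **G-EllipsoidCP** for an estimated one. They proved an $O(1/(\lambda n))$ bound for the first and studied the second by simulation. Henderson et al. (2024) gave enclosing ellipsoids for covariance-based scores with a pre-trained predictor.

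With several tasks, the FullCP-region has a shape of its own. Johnstone and Cox (2021), motivated by robust optimization, displayed a non-convex example. Johnstone and Ndiaye (2022) assumed that the region is star-shaped and reconstructed it from boundary points, without containment. For energy scores without a fitted predictor, Feng (2026) proved star-shapedness and wrote the radial function as an order statistic. His simulations found non-convexity that was often detectable but shallow. None of these works determines the least volume that an ellipsoid, or a convex set, must add.

This paper determines both quantities. Its contributions are:

1. a convex enclosure, **TangentCP**, whose expected thickness is $O(1/(\lambda^4n^3))$ in finite samples (Theorem 5);
2. a limit theorem for the boundary of the FullCP-region in both covariance scenarios (Theorem 7);
3. the limit laws of the least thickness, at rate $n^{-1}$ among ellipsoids and $n^{-3}$ among convex sets (Theorem 8).

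The exponent 3 has a geometric explanation. A bounded number of training points compete to define the boundary, and they form creases with angles of order $1/n$. On a body with curvature of order one, the convex hull fills such a crease over a width $1/n$ and to a depth $1/n^2$.

Section 2 sets up the problem. Section 3 builds the convex enclosure and bounds its thickness. Section 4 gives the limit laws and two examples. All proofs are in the appendices.

## 2. Statistical framework

Section 2.1 describes the predictor and its stability. Section 2.2 defines the region and the two thicknesses under study.

### 2.1 Multi-task predictor

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with $Y\in\mathbb R^p$ and $p\ge2$. The test input $x$ is fixed. Let $\mathcal H$ be a separable RKHS with a measurable matrix-valued kernel $K$. Write $K_{x'}=K(\cdot,x'):\mathbb R^p\to\mathcal H$, so that $K_{x'}^*f=f(x')$. For a loss $\ell(y,u)=L(y-u)$ and $\lambda>0$, define

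$$\hat f=\arg\min_{f\in\mathcal H}\ \sum_{i=1}^nL(Y_i-f(X_i))+\lambda(n+1)\|f\|_{\mathcal H}^2 .$$

Let $\hat f_y$ minimize the same criterion plus $L(y-f(x))$. In the notation of RCL, these are $\hat f_{\lambda^+;D}$ and $\hat f_{\lambda;D^y}$.

**Units.** In the *known* scenario, $\Gamma$ is a given positive definite matrix. In the *estimated* scenario, $\Gamma=\mathrm{Cov}(Y)+aI$ for a ridge $a\ge0$. Replace $Y$, $K$ and $L$ by $\Gamma^{-1/2}Y$, $\Gamma^{-1/2}K\Gamma^{-1/2}$ and $L(\Gamma^{1/2}\cdot)$. This preserves ellipsoids and convexity, and divides volumes by $\det\Gamma^{1/2}$. From now on $\Gamma=I$, and $|\cdot|$ is the Euclidean norm.

**Assumption (BdK).** $\|K(x',x')\|_{\rm op}\le\kappa^2$ for every $x'$.

**Assumption (SmL).** $L$ is convex and $C^\infty$, with $\nabla L(0)=0$, $\|D^2L\|\le L_2$ and $\|D^3L\|\le L_3$.

Both are in force throughout. The quadratic, pseudo-Huber and Logcosh losses satisfy (SmL), and the last is the one in the experiments of RCL. Their non-smooth losses are not covered here. Set

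$$\eta=\frac{\kappa^2L_2}{2\lambda(n+1)},\qquad \zeta=\frac{\kappa^2L_3\,(2+n\eta^2)}{2\lambda(n+1)} .$$

The following lemma is a differential form of the stability argument of Bousquet and Elisseeff (2002).

**Lemma 1 (Stability).** *The predictors are smooth functions of the outputs, and $\hat f_y=\hat f$ when $y=\hat f(x)$. Moreover, for every $x'$:*

1. *$\hat f$ and $\hat f_y$ are $\kappa L_2/(2\lambda(n+1))$-Lipschitz in each single output, so $\hat f(x')$ and $\hat f_y(x')$ are $\eta$-Lipschitz;*
2. *if $\eta\le1/100$, the second derivative of $y\mapsto\hat f_y(x')$ has norm at most $\zeta$;*
3. *if $L$ is $L_1$-Lipschitz, then $|\hat f_y(x')-\hat f(x')|\le\kappa^2L_1/(2\lambda(n+1))$.*

See Appendix A for the proof.

### 2.2 Full-conformal region and thickness

In the known scenario, put $\varepsilon=0$ and $\hat\Gamma=I$. In the estimated scenario, put $\varepsilon=1$. There, let $\hat\mu$ be the mean of $Y_1,\dots,Y_n$, and let $\hat\Gamma$ be their empirical covariance plus the ridge (equal to $\frac{n+1}{n}aI$ in the original units). RCL use the regularized covariance of $Y_1,\dots,Y_n,y$, which equals

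$$\tfrac n{n+1}\Big[\hat\Gamma+\tfrac1{n+1}(y-\hat\mu)(y-\hat\mu)^T\Big].$$

With $X_0=x$, introduce

$$z=\hat\Gamma^{-1/2}(y-\hat f(x)),\qquad r_i=\hat\Gamma^{-1/2}(Y_i-\hat f(X_i)),\qquad d_i(z)=\hat\Gamma^{-1/2}(\hat f_y-\hat f)(X_i),$$

and $\hat b=\hat\Gamma^{-1/2}(\hat f(x)-\hat\mu)$. By the Sherman–Morrison formula, the Mahalanobis scores are, up to a common factor,

$$s_0(z)=\|z-d_0(z)\|_z,\quad s_i(z)=\|r_i-d_i(z)\|_z,\quad \|v\|_z^2=|v|^2-\varepsilon\frac{\langle v,z+\hat b\rangle^2}{n+1+|z+\hat b|^2}. \tag{1}$$

Let $m=\lfloor\alpha(n+1)\rfloor$, assumed to lie in $\{1,\dots,n-1\}$. A subscript $(m)$ denotes the $m$-th **largest** of $n$ values. In the coordinate $z$, the FullCP-region is

$$C=\{z:\ s_0(z)\le s_{(m)}(z)\}.$$

Let $\hat Q$ be the $m$-th largest of the $|r_i|$. Volumes are measured in $z$. Returning to $y$ multiplies them by $\det\hat\Gamma^{1/2}$, which equals 1 or tends to 1.

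**Definition 2 (Least thicknesses).** For $E\supseteq C$, let $\mathrm{THK}(E)=\mathrm{vol}(E\setminus C)$. Define

$$\mathrm{THK}^{\rm conv}=\mathrm{THK}(\mathrm{conv}\,C),\qquad \mathrm{THK}^{\rm ell}=\inf\{\mathrm{THK}(E):E\supseteq C\text{ is an ellipsoid}\}.$$

The centre and axes of the ellipsoid are free. Hence $\mathrm{THK}^{\rm ell}$ is a lower bound for every ellipsoidal enclosure, whatever its computational cost.

## 3. Known inter-task covariance-matrix

Here $\varepsilon=0$. Section 3.1 constructs the convex enclosure, and Section 3.2 bounds its thickness.

### 3.1 Explicit construction

Let $\mathbb S$ be the unit sphere, with surface measure $d\theta$ and area $\sigma_p$. Write $G_i=s_0-s_i$. Suppose $\eta\le1/100$ and $\hat Q>0$.

Appendix B.2 shows that $t\mapsto G_i(t\theta)$ is increasing and has a unique zero $\rho_i(\theta)\ge0$. Hence $C$ is star-shaped, with radial function $\rho=\rho_{(m)}$. Let $z_\theta=\rho(\theta)\theta$.

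**Definition 3 (TangentCP-region).** A direction $\theta$ is *regular* if $\zeta\hat Q\le1/3$ and

$$s_{(m)}(z_\theta)-s_{(m+1)}(z_\theta)>34\,\eta^2\rho(\theta).$$

Choose $i$ with $s_i(z_\theta)=s_{(m)}(z_\theta)$, and set

$$H_\theta=\begin{cases}\{z:\langle z-z_\theta,\nabla G_i(z_\theta)\rangle\le0\}&\text{if $\theta$ is regular,}\\ \{z:\langle z,\theta\rangle\le(1+9\eta^2)\rho(\theta)\}&\text{otherwise.}\end{cases}$$

The TangentCP-region is $C^{\tan}=\bigcap_{\theta\in\mathbb S}H_\theta$.

**Proposition 4 (Containment).** *Every $H_\theta$ contains $C$. The radial function of $C^{\tan}$ equals $\rho$ in regular directions and is at most $(1+9\eta^2)\rho$ in the others.*

See Appendix B.2 for the proof. The radius $\rho(\theta)$ is the fixed point of $t\mapsto t-s_0(t\theta)+s_{(m)}(t\theta)$. This map costs one fit and contracts by a factor $4\eta$. The normal vector then comes from linear system (4) of Appendix A.

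Any finite set of directions gives a polyhedron containing $C$. This supplies the guarantee missing from the directional reconstruction of Johnstone and Ndiaye (2022). The thickness bound below concerns the full intersection.

### 3.2 Finite-sample bound on the thickness

**Assumption (BdD).** Given $X=x'$, the output has a density $h(\cdot\mid x')\le h_\infty$.

**Theorem 5.** *Assume (BdD) and $\eta\le1/100$. Let $R>0$ satisfy $\zeta R\le1/3$, and put $\bar R=(1+6\eta)R$. Then*

$$\mathbb E\big[\mathrm{THK}(C^{\tan})\,\mathbf 1\{\hat Q\le R\}\big]\ \le\ 423\,h_\infty\big(\sigma_p\bar R^{\,p}\big)^2\,n\left(\frac{\kappa^2L_2}{2\lambda(n+1)}\right)^4 .$$

*The same bound holds for $\mathrm{THK}^{\rm conv}$.*

See Appendix B.3 for the proof. For a fixed loss, kernel and $R$, the conditions hold once $\lambda n^{2/3}$ exceeds a constant. The truncation is mild. Indeed $\sum_iL(r_i)\le\sum_iL(Y_i)$, so $\hat Q=O_P(1)$ uniformly in $\lambda$ when $\alpha$ is fixed, $L$ is coercive and $\mathbb EL(Y)<\infty$.

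The rates compare as follows with the bound of RCL for StableCP.

| Regularization | StableCP | TangentCP |
|---|---|---|
| $\lambda$ fixed | $n^{-1}$ | $n^{-3}$ |
| $\lambda\propto n^{-1/2}$ | $n^{-1/2}$ | $n^{-1}$ |

## 4. Known or estimated inter-task covariance-matrix

In this section $\varepsilon\in\{0,1\}$, and $n\to\infty$ with everything else fixed. Section 4.1 identifies the limit of the boundary, Section 4.2 deduces the least thicknesses, and Section 4.3 gives two examples.

### 4.1 Limit of the boundary

**Assumption (LipL).** $L$ is Lipschitz.

Let $f_\lambda$ minimize $\mathbb EL(Y-f(X))+\lambda\|f\|_{\mathcal H}^2$. Write $Y-f_\lambda(X)=SU$ with $S\ge0$ and $U\in\mathbb S$. Let $q$ be the $(1-\alpha)$-quantile of $S$.

**Assumption (RegD).** (BdD) holds, $\mathbb E|Y|^4<\infty$, and $\sqrt{h(\cdot\mid x')}$ is Lipschitz uniformly in $x'$. The density of $S$ at $q$, denoted $\varphi$, is positive.

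For example, (RegD) holds for a bounded regression function plus Gaussian noise whose conditional covariance has eigenvalues bounded above and below. The law of $(X,U)$ given $S=q$ is

$$\nu(dx',du)=\varphi^{-1}q^{p-1}h(f_\lambda(x')+qu\mid x')\,P_X(dx')\,du .$$

Put $b=f_\lambda(x)-\mathbb EY$ and

$$A=2\lambda I+\mathbb E\big[K_XD^2L(SU)K_X^*\big],\qquad \psi_\theta=A^{-1}K_x\nabla L(q\theta),$$

$$I_\theta(x',u)=\langle u,\psi_\theta(x')\rangle+\varepsilon\,\frac q2\,\langle u,q\theta+b\rangle^2 .$$

Here $\psi_\theta$ is the influence function of the predictor (Christmann and Steinwart, 2007). To first order, the candidate $z=q\theta$ lowers by $I_\theta(x',u)/n$ the score of a point with input $x'$ and residual $qu$.

**Definition 6 (Poisson level).** Let $(T_j)_{j\in\mathbb Z}$ be increasing, with $T_0=0$ and independent exponential spacings of rate $\varphi$. Independently, let $(B_j)_{j\in\mathbb Z}$ be independent copies of the function $\theta\mapsto I_\theta(X',U')$, where $(X',U')\sim\nu$. Define

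$$w_j(\theta)=T_j+I_\theta(x,\theta)-B_j(\theta),\qquad Z(\theta)=\lim_{k\to\infty}\ \operatorname*{median}_{|j|\le k}w_j(\theta).$$

The $B_j$ are uniformly bounded, so the median stops changing after a finite random $k$. For $p=2$, with $\theta$ read as time, $Z$ is the path of a tagged particle in a colliding system of the kind studied by Harris (1965) and Spitzer (1969).

**Theorem 7.** *Assume (LipL) and (RegD). With probability tending to one, $C$ is star-shaped about $0$ with a continuous radial function $\rho$. Moreover, $n(\rho-\hat Q)$ converges in distribution to $Z$ for the uniform norm on $\mathbb S$.*

See Appendix C for the proof. The main difficulty is that estimation errors of order $n^{-1/2}$ reorder residuals that are only $1/n$ apart.

### 4.2 Least thickness of ellipsoids and of convex sets

Let $\Sigma\subset\mathbb S$ be the set where the median in Definition 6 ties with the value ranked just below it. At almost every point of $\Sigma$, exactly two functions $w_j,w_l$ tie at the median. Locally $Z=\max(w_j,w_l)$, so the boundary has an inward crease there. Let $\mathcal P$ be the space of polynomials of degree at most two, restricted to $\mathbb S$. Define

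$$\mathcal J=\int_\Sigma|\nabla(w_j-w_l)|^3,\qquad \mathcal E=\min\Big\{\int_{\mathbb S}(P-Z)\,d\theta:\ P\in\mathcal P,\ P\ge Z\Big\},$$

$$\mathcal M=\int_{\mathbb S}\mathbb E\,|\nabla B_0(\theta)-\nabla B_1(\theta)|^4\,d\theta .$$

Gradients are taken on the sphere. Integrals over hypersurfaces of $\mathbb S$ use the $(p-2)$-dimensional Hausdorff measure, which is the counting measure if $p=2$.

**Theorem 8.** *Assume (LipL) and (RegD). Then, jointly in distribution,*

$$n\,\mathrm{THK}^{\rm ell}\longrightarrow q^{p-1}\mathcal E,\qquad\quad n^3\,\mathrm{THK}^{\rm conv}\longrightarrow\frac{q^{p-3}}{24}\,\mathcal J. \tag{2}$$

*The second limit has mean*

$$\frac{\varphi\,q^{p-3}}{48}\,\mathcal M. \tag{3}$$

*Furthermore, $\mathbb P(C\text{ is convex})\to\mathbb P(\mathcal J=0)>0$. If $\mathcal M>0$, then $\mathbb P(\mathcal E>0)\ge\mathbb P(\mathcal J>0)>0$.*

See Appendix D.2 for the proof. The next result shows that the limits are non-degenerate in the usual settings.

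**Proposition 9.** *Assume (LipL) and (RegD).*

1. *Suppose $h>0$ everywhere. If $\varepsilon=1$, then $\mathcal M>0$. If $\varepsilon=0$, then $\mathcal M>0$ provided that $L$ is strictly convex and $K(X,x)$ is invertible with positive probability.*
2. *For the vector Logcosh loss and $K(x,x)\neq0$, one has $\mathcal E>0$ almost surely.*

See Appendix D.3 for the proof. Both parts apply to the predictor in the experiments of RCL (Logcosh loss, Laplacian kernel times $\Gamma$) under the Gaussian noise described above.

**Corollary 10.** *In case 2 of Proposition 9, the thicknesses of StableCP and of G-EllipsoidCP are of exact order $1/n$ in probability. No enclosing ellipsoid has a better order.*

*Proof.* In the coordinate $z$, both regions are centred balls. By the formulas of RCL, the radius $t$ solves

$$(t-\tau)\big(1+\varepsilon(t+|\hat b|)^2/(n+1)\big)^{-1/2}=\hat Q+\tau',$$

where the stability corrections $\tau,\tau'$ are $O_P(1/n)$. Thus $t=\hat Q+O_P(1/n)$, and Theorem 7 gives the upper bound. The lower bound follows from (2) and $\mathcal E>0$. ∎

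This settles the exponent for G-EllipsoidCP, which RCL had estimated numerically at 1.18.

### 4.3 Examples

**Sharpness of Theorem 5.** Take $\varepsilon=0$, $K\equiv I$ and $L(v)=\sum_lc(v_l)$. Let $c$ be smooth, even and convex, with $c'=1$ on $[1,\infty)$. Let $Y$ have a symmetric law that satisfies (RegD) and is supported in $\{\min_l|y_l|\ge1\}$.

Then $f_\lambda=0$, $A=2\lambda I$ and $B_0(\theta)=\langle U',\nabla L(q\theta)\rangle/(2\lambda)$. The direction $U'$ has a density and $\nabla L(q\theta)$ is not constant, so $\mathcal M$ is a positive multiple of $\lambda^{-4}$. For $R>q$, Fatou's lemma gives

$$\liminf_n\ n^3\,\mathbb E\big[\mathrm{THK}^{\rm conv}\mathbf 1\{\hat Q\le R\}\big]\ge c_0\lambda^{-4},$$

with $c_0>0$ independent of $\lambda$. No convex enclosure can therefore improve either exponent in Theorem 5.

**An explicit constant.** Take $p=2$, $K=0$, $\varepsilon=1$, $a=0$ and a centred Gaussian $Y$. Then $q^2=2\log(1/\alpha)$, $\varphi=q\alpha$ and $B_0(\theta)=\frac{q^3}2\langle U',\theta\rangle^2$ with $U'$ uniform. This gives $\mathcal M=9\pi q^{12}/32$. Divided by the limiting area $\pi q^2$, the mean (3) equals

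$$\tfrac3{16}\,\alpha\log^5(1/\alpha),$$

which is about $1.21$ for $\alpha=0.1$.

## Appendix A. Concerning the statistical framework

**Proof of Lemma 1.** Put $Y_0=y$. The predictor $\hat f_y$ is the unique solution of

$$2\lambda(n+1)f=\sum_{i=0}^nK_{X_i}\nabla L(Y_i-f(X_i)).$$

The equation for $\hat f$ omits $i=0$. Since $\nabla L(0)=0$, the two solutions agree when $y=\hat f(x)$.

Let $W_i=D^2L(Y_i-f(X_i))$ and $A_n=2\lambda(n+1)I+\sum_iK_{X_i}W_iK_{X_i}^*\succeq2\lambda(n+1)I$. The implicit function theorem gives smoothness. The derivative in $Y_j$ along $v$ satisfies

$$A_n\,Df[v]=K_{X_j}W_jv. \tag{4}$$

Since $\|K_{x'}\|\le\kappa$, part 1 follows. Differentiating twice in $y$ along a unit vector $v$ gives

$$A_nD^2f[v,v]=\sum_{i=0}^nK_{X_i}D^3L(Y_i-f(X_i))[a_i,a_i].$$

Here $a_i$ is the derivative of the $i$-th residual, so $|a_0|\le1+\eta$ and $|a_i|\le\eta$ for $i\ge1$. Part 2 follows.

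Finally, subtracting the two first-order conditions gives

$$\Big(2\lambda(n+1)I+\sum_{i=1}^nK_{X_i}\bar W_iK_{X_i}^*\Big)(\hat f_y-\hat f)=K_x\nabla L(y-\hat f_y(x)), \tag{5}$$

where $\bar W_i\succeq0$ averages $D^2L$ over the segment between the two $i$-th residuals. Part 3 follows. ∎

## Appendix B. Concerning the convex enclosure

### B.1 Preliminary property

**Lemma 11.** *Let $F:\mathbb R^p\to\mathbb R$ be $\beta$-Lipschitz with $\beta\le1/25$, and let $C=\{z:|z|\le F(z)\}$. Let $z_0=\rho\theta$, with $\theta\in\mathbb S$ and $F(z_0)=\rho>0$.*

*(a) For $z\in C$ and $t=|z-z_0|$,*

$$\langle z-z_0,\theta\rangle\le\beta t-\frac{1-\beta^2}{2\rho}t^2\le\frac9{16}\beta^2\rho. \tag{6}$$

*(b) Let $G$ be differentiable on the ball $\mathcal B$ of centre $z_0$ and radius $17\beta\rho/4$. Suppose that $G(z_0)=0$, that $G\le0$ on $C\cap\mathcal B$, and that $|\nabla G(z_0)-\theta|\le\beta$. Suppose also that $G$ is convex along each radius of $\mathcal B$ whose unit direction $e$ satisfies $|\langle e,\theta\rangle|\le\beta$. Then $\langle z-z_0,\nabla G(z_0)\rangle\le0$ for all $z\in C$.*

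*Proof.* (a) Square the inequality $|z|\le\rho+\beta t$, and use $|z|^2=\rho^2+2\rho\langle z-z_0,\theta\rangle+t^2$. Then maximize over $t$.

(b) Suppose $z=z_0+te\in C$, with $t>0$ and $\langle e,\nabla G(z_0)\rangle>0$. By (6),

$$-\beta<\langle e,\theta\rangle\le\beta-(1-\beta^2)t/(2\rho).$$

Hence $|\langle e,\theta\rangle|\le\beta$ and $z\in\mathcal B$. Convexity gives $G(z)\ge t\langle e,\nabla G(z_0)\rangle>0$, a contradiction. ∎

### B.2 Proof of Proposition 4

**Radial function.** By Lemma 1, each $d_i$ is $\eta$-Lipschitz and vanishes at $0$. For $z\ne0$, the unit vector $u$ along $z-d_0(z)$ is therefore within $2\eta$ of $z/|z|$. So $\nabla s_0=(I-Dd_0)^Tu$ is within $3\eta$ of $z/|z|$.

It follows that the functions $|z|-G_i(z)$ and $F(z)=|z|-s_0(z)+s_{(m)}(z)$ are $4\eta$-Lipschitz. Along each ray, $G_i$ starts from $-|r_i|$ and increases with slope in $[1-4\eta,1+4\eta]$. This defines $\rho_i$. Since $|G_i(z)-|z|+|r_i||\le2\eta|z|$,

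$$\frac{|r_i|}{1+2\eta}\le\rho_i\le\frac{|r_i|}{1-2\eta},\qquad \frac{\hat Q}{1+2\eta}\le\rho\le\frac{\hat Q}{1-2\eta}. \tag{7}$$

Lemma 11(a), with $\beta=4\eta$, handles the directions that are not regular.

**Regular directions.** Apply Lemma 11(b) to $G_i$ at $z_\theta$. The ball $\mathcal B$ has radius $17\eta\rho$, so each training score moves by at most $17\eta^2\rho$ on it. By regularity, the set of the $m$ largest scores does not change. Hence $s_{(m)}\le s_i$ on $\mathcal B$, and $G_i\le0$ on $C\cap\mathcal B$.

It remains to check convexity. Let $w\in\mathcal B$ lie on a radius with direction $e$, where $|\langle e,\theta\rangle|\le4\eta$. Then $|\langle e,w\rangle|\le21\eta\rho$ and $0.83\rho\le|w|\le1.17\rho$. The unit vector $u$ along $w-d_0(w)$ thus satisfies $|\langle e,u\rangle|\le28\eta$. So the component of $e-Dd_0\,e$ orthogonal to $u$ has norm at least $0.95$.

Also $s_0(w)\le1.2\rho$ and $s_i(w)\ge\rho/2$. Differentiating both norms twice gives

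$$D^2G_i(w)[e,e]\ge\frac{0.95^2}{1.2\rho}-\frac{2\eta^2}{\rho}-2\zeta\ge\frac3{4\rho}-\frac2{3\hat Q}>0,$$

where the last step uses (7). Thus $C\subseteq H_\theta$. The claim on the radial function follows because $\langle\theta,\nabla G_i(z_\theta)\rangle>0$. ∎

### B.3 Proof of Theorem 5

By Proposition 4, (7) and polar integration, on the event $\{\hat Q\le R\}$,

$$\mathrm{THK}(C^{\tan})\le9\eta^2\bar R^{\,p}\int_{\mathbb S}\mathbf 1\{\theta\text{ is not regular}\}\,d\theta. \tag{8}$$

**Reduction to one output.** Fix $\theta$. Suppose that $\hat Q\le R$ and that $\theta$ is not regular. Then $m+1$ indices satisfy $G_j(z_\theta)\le34\eta^2\rho$. The slope bound and (7) give $\rho_{(m)}-\rho_{(m+1)}\le37\eta^2R$.

Let $V_i$ be the $m$-th largest of $(\rho_j)_{j\ne i}$. For an index with $\rho_i=\rho_{(m)}$, one has $V_i=\rho_{(m+1)}$. So one of the following events occurs:

$$\Omega_i=\{0\le\rho_i-V_i\le37\eta^2R,\ \ \rho_i\le R/(1-2\eta)\},\qquad 1\le i\le n.$$

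Fix $i$, and condition on all the data except $Y_i$. Let $c_i$ be the prediction at $X_i$ obtained by deleting the $i$-th term from the criterion defining $\hat f$. Write $Y_i=c_i+\tau u$, with $\tau\ge0$ and $u\in\mathbb S$.

At $\tau=0$ one has $\hat f(X_i)=c_i$, so Lemma 1 gives $|r_i-\tau u|\le\eta\tau$. In particular, $\hat Q>0$ almost surely. With (7), it also follows that $\rho_i\le2\tau$, and that $\tau\le\bar R$ on $\Omega_i$.

**Monotonicity in $\tau$.** Fix $u$, and view $G_j(t\theta)$ as a function of $(\tau,t)$. As $\tau$ varies, $y=\hat f(x)+t\theta$ moves at speed at most $\eta$. Each value $\hat f_y(x')$ moves at speed at most $\eta+\eta^2$.

For $j\ne i$, the function $G_j$ is therefore $4\eta$-Lipschitz in $\tau$. Hence each such $\rho_j$, and so $V_i$, is $5\eta$-Lipschitz in $\tau$.

For $j=i$ and $t=\rho_i$, the residual $r_i-d_i$ is within $3\eta\tau$ of $\tau u$. Its direction is thus within $6\eta$ of $u$, and $-\partial_\tau G_i\ge1-10\eta$. Implicit differentiation gives $\partial_\tau\rho_i\ge(1-10\eta)/(1+4\eta)$.

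Altogether, $\rho_i-V_i$ increases in $\tau$ at rate at least $0.8$.

**Conclusion.** On each ray, $\Omega_i$ confines $\tau$ to an interval of length at most $47\eta^2R$ inside $[0,\bar R]$. By (BdD),

$$\mathbb P(\Omega_i)\le47\eta^2h_\infty\sigma_p\bar R^{\,p}.$$

Summing over $i$ and inserting the result in (8) gives the theorem, since $9\cdot47=423$. ∎

## Appendix C. Concerning the limit of the boundary

### C.1 Preliminary property

Write $Y_i-f_\lambda(X_i)=S_iU_i$. Call the function $\theta\mapsto I_\theta(X_i,U_i)$ the *mark* of observation $i$. All marks lie in a bounded subset of one finite-dimensional space of smooth functions.

Sort the observations by increasing $|r_i|$. Label them $[j]$, with consecutive integers $j$, so that $|r_{[0]}|=\hat Q$.

**Lemma 12.** *One has $\hat Q\to q$ in probability. For every $k$, the pairs formed by $n(|r_{[j]}|-\hat Q)$ and the mark of $[j]$, for $|j|\le k$, converge jointly in distribution to $(T_j,B_j)_{|j|\le k}$.*

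*Proof.* Let $\hat\vartheta=(\hat f,\hat\Gamma)$ and $\vartheta_0=(f_\lambda,I)$. By strong convexity,

$$2\lambda(n+1)\|\hat f-f_\lambda\|_{\mathcal H}\le\Big\|\sum_{i=1}^nK_{X_i}\nabla L(S_iU_i)-2\lambda(n+1)f_\lambda\Big\|_{\mathcal H}.$$

The summands are bounded and have mean $2\lambda f_\lambda$. Together with $\mathbb E|Y|^4<\infty$, this gives $\hat\vartheta-\vartheta_0=O_P(n^{-1/2})$. Hence, uniformly in $i$,

$$\big||r_i|-S_i\big|\le(1+S_i)\,O_P(n^{-1/2}). \tag{9}$$

**Making the radii uniform.** Let $\omega=n^{-2/5}$ and $W=[q-\omega,q+\omega]$. Given $X=x'$, the pair $(S,U)$ has density $s^{p-1}h(f_\lambda(x')+su\mid x')$. Its square root is uniformly Lipschitz in $s$ near $q$.

On $W$, replace this density by its average over $s\in W$. The squared Hellinger distance between the two laws is $O(\omega^3)$. Since $n\omega^3\to0$, the total variation distance between the two $n$-samples tends to zero. It is thus enough to work under the modified law.

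Let $\mathcal I=\{i:S_i\in W\}$. Let $\mathcal G$ be generated by $\mathcal I$, all the $(X_i,U_i)$, and the $S_i$ with $i\notin\mathcal I$. Given $\mathcal G$, the radii $(S_i)_{i\in\mathcal I}$ are independent and uniform on $W$. Moreover, $|\mathcal I|=O_P(n\omega)$.

**Freezing the estimator.** Changing one of these radii moves $\hat\vartheta$ by at most $M\omega/n$, where $M$ is $\mathcal G$-measurable and $O_P(1)$. For $\hat f$, this is Lemma 1. For $\hat\Gamma$, it holds because the outputs indexed by $\mathcal I$ are bounded and $|\hat\mu|\le O(1)+n^{-1}\sum_{i\notin\mathcal I}|Y_i|$.

Put $\bar\vartheta=(\bar f,\bar\Gamma)=\mathbb E[\hat\vartheta\mid\mathcal G]$. The Efron–Stein inequality, summed over an orthonormal basis, yields

$$\mathbb E\big[\|\hat\vartheta-\bar\vartheta\|^2\mid\mathcal G\big]\le|\mathcal I|M^2\omega^2/n^2=o_P(n^{-2}).$$

Consequently $\bar\vartheta-\vartheta_0=O_P(n^{-1/2})$. Also, uniformly over $i\in\mathcal I$,

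$$|r_i|=\big|\bar\Gamma^{-1/2}\big(S_iU_i+(f_\lambda-\bar f)(X_i)\big)\big|+o_P(1/n).$$

As a function of $S_i$, this norm has second derivative $O_P(1/n)$, because $(f_\lambda-\bar f)(X_i)=O_P(n^{-1/2})$. Therefore

$$|r_i|=S_i'+o_P(1/n),\qquad S_i'=a_i+a_i'(S_i-q). \tag{10}$$

The coefficients $a_i$ and $a_i'$ are $\mathcal G$-measurable, and are uniformly within $O_P(n^{-1/2})$ of $q$ and $1$. For $i\notin\mathcal I$, put $S'_i=S_i$.

**Spacings.** Let $W'=[q-\omega/2,q+\omega/2]$. On a $\mathcal G$-measurable event of probability tending to one, the conditional range of each $S'_i$, $i\in\mathcal I$, contains $W'$. Condition further on whether each $S_i'$ lies below, inside or above $W'$. The $N$ values inside are then independent and uniform on $W'$, and their marks are fixed.

Only $O_P(\sqrt n)=o_P(n\omega)$ indices are classified differently by $S_i$ and $S'_i$. The law of large numbers thus gives three facts:

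- $N/(n\omega)\to\varphi$ in probability;
- the empirical law of the $N$ marks converges to the law of $B_0$;
- the number of values above $W'$ is $m-N/2+o_P(N)$.

So the $m$-th largest $S_i'$ is an order statistic of these $N$ uniform variables. Its rank is conditionally fixed and close to $N/2$. Any fixed number of neighbouring spacings, multiplied by $N/\omega$, converge to independent standard exponentials. The attached marks are drawn without replacement, independently of the spacings.

This proves the claim for the $S'_i$. The limiting spacings are positive, so (9) and (10) transfer it to the $|r_i|$. ∎

### C.2 Proof of Theorem 7

Work on an event of probability tending to one on which $\hat\Gamma^{\pm1}$ and $\hat b$ are bounded and $\hat Q$ is close to $q$. The constants below are deterministic.

**Localization.** By Lemma 1, $|d_i|\le c/n$ everywhere. Moreover,

$$|v|\,\big(1+(|z|+|\hat b|)^2/(n+1)\big)^{-1/2}\le\|v\|_z\le|v|.$$

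Thus $s_{(m)}\le\hat Q+c/n$ everywhere. Taking $|v|\ge|z|-c/n$ on the left gives a lower bound for $s_0$ that increases with $|z|$. It excludes $|z|\ge2q$ from $C$.

For $|z|\le2q$, one has $s_0=|z|+O(1/n)$ and $s_i=|r_i|+O((1+|r_i|)/n)$. Hence $C$ lies between two balls of radii $\hat Q\pm c_1/n$. Between their spheres, $s_i>s_0$ whenever $|r_i|>\hat Q+c_2/n$, and $s_i<s_0$ whenever $|r_i|<\hat Q-c_2/n$.

By Lemma 12, for $k$ and $n$ large, all other observations are among the $[j]$ with $|j|\le k$, except with arbitrarily small probability. Between the two spheres, $z\in C$ then means that at least $k+1$ of these $2k+1$ observations satisfy $s_i(z)\ge s_0(z)$.

**Expansion.** By Lemma 1, the functions $nd_i$ are bounded in $C^2$. For the central observations, (1) therefore gives, on $q/2\le|z|\le2q$,

$$s_0(z)-s_i(z)=|z|-|r_i|-E_i(z)/n,$$

with $E_i$ bounded in $C^2$. This function has a unique zero $\rho_i(\theta)$ on each ray. By implicit differentiation, $n(\rho_i-|r_i|)$ is bounded in $C^2(\mathbb S)$.

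In (5), $\bar W_i=D^2L(S_iU_i)+O_P(n^{-1/2})$, uniformly in $i$ and $y$. By the law of large numbers for Hilbert–Schmidt operators, the operator in (5), divided by $n$, converges to $A$. Thus

$$n(\hat f_y-\hat f)\to A^{-1}K_x\nabla L(y-f_\lambda(x)),$$

uniformly in $y$, in probability. Expanding (1) to first order now yields, uniformly in $\theta$,

$$n(\rho_i(\theta)-|r_i|)=I_\theta(x,\theta)-I_\theta(X_i,U_i)+o_P(1).$$

**Conclusion.** Put $w_{j,n}=n(\rho_{[j]}-\hat Q)$. These functions have bounded first and second derivatives. By Lemma 12, they converge jointly in distribution to $(w_j)_{|j|\le k}$. Outside the exceptional event above, $C$ has radial function

$$\rho=\hat Q+\frac1n\operatorname*{median}_{|j|\le k}w_{j,n}. \tag{11}$$

Let $n\to\infty$, and then $k\to\infty$. ∎

## Appendix D. Concerning the least thickness

### D.1 Preliminary property

Call a finite family of smooth functions on $\mathbb S$ *generic* if the following holds. Wherever $r$ of them coincide, the gradients of the $r-1$ differences from one of them are linearly independent.

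**Lemma 13.** *Let $(w_j)_{|j|\le k}$ be generic, and define $Z,\Sigma,\mathcal J,\mathcal E$ from its median. Let $q_n\to q>0$, and let $w_{j,n}\to w_j$ uniformly, with bounded $C^2$ norms. Let $C_n$ have radial function $\rho_n=q_n+n^{-1}\operatorname{median}_jw_{j,n}$. Then the limits (2) hold for $C_n$. For large $n$, the set $C_n$ is convex if and only if $\mathcal J=0$.*

*Proof.* By interpolation, $w_{j,n}\to w_j$ in $C^1$. Let $\rho_n+g_n$ be the radial function of $\mathrm{conv}\,C_n$.

**Size and support of $g_n$.** Apply Lemma 11 with $\beta=O(1/n)$ and

$$F(z)=q_n+\min(1,2|z|/q)\,\big(\rho_n(z/|z|)-q_n\big).$$

Part (a) gives $0\le g_n\le c/n^2$.

Now suppose that the median $w_{j,n}(\theta)$ exceeds the next lower value by more than $c'/n$, with $c'$ large. Then the median is at most $w_{j,n}$ in all directions meeting $\mathcal B$. The Hessian of $G(z)=|z|-q_n-w_{j,n}(z/|z|)/n$ is within $O(1/n)$ of that of $|z|$. So part (b) applies and gives $g_n(\theta)=0$.

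In particular, $C_n$ is eventually convex if $\Sigma$ is empty. By genericity, the differences of tied functions can be taken as local coordinates. Hence a non-empty $\Sigma$ contains a piece of hypersurface, and $\mathcal J>0$.

**Profile of a crease.** Let $\theta_n\to\theta_*\in\Sigma$, where only $w_j$ and $w_l$ equal the median. Suppose that $n(w_{j,n}-w_{l,n})(\theta_n)\to s$. Put $\gamma=\nabla(w_j-w_l)(\theta_*)$ and $J=|\gamma|$. The claim is that

$$n^2g_n(\theta_n)\longrightarrow\frac q2\Big(\frac J{2q}-\frac{|s|}J\Big)_+^2 . \tag{12}$$

Use the affine coordinates $(v,\chi)$ defined by

$$z=(\rho_n(\theta_n)+\chi/n^2)\,\theta_n+qv/n,\qquad v\perp\theta_n,$$

and identify the tangent spaces by rotations tending to the identity. The height of the convex hull above $v=0$ is $n^2g_n(\theta_n)$.

Near $\theta_*$, the median is $\max(w_{j,n},w_{l,n})$. By Taylor expansion, the nearby boundary is a graph converging locally uniformly to

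$$\Phi(v)=\text{(linear function of $v$)}+\tfrac12|s+\langle\gamma,v\rangle|-\tfrac12|s|-\tfrac q2|v|^2.$$

Let $\Phi^*$ be the least concave majorant of $\Phi$. Convex combinations of points of the graph give $\liminf n^2g_n(\theta_n)\ge\Phi^*(0)$.

Conversely, take an affine majorant of $\Phi$ and raise it by any positive constant. By (6), a boundary point at distance $t/n$ from $\rho_n(\theta_n)\theta_n$ satisfies $\chi\le ct-t^2/c$ and $|v|\le t/q$. So the raised function lies above all boundary points with $t$ large. By local uniform convergence, it eventually lies above the others too. Thus $n^2g_n(\theta_n)\to\Phi^*(0)$.

Put $v'=(s+\langle\gamma,v\rangle)/J$. Up to an affine term and a concave term in the other coordinates, $\Phi$ equals $\frac J2|v'|-\frac q2v'^2$. Therefore $\Phi^*-\Phi=\frac q2(\frac J{2q}-|v'|)_+^2$. Since $\Phi(0)=0$, this proves (12).

**Integration.** One has $\mathrm{vol}(\mathrm{conv}\,C_n\setminus C_n)=(1+o(1))\,q^{p-1}\int g_n$. The function $g_n$ is supported in the strips $\{|w_{j,n}-w_{l,n}|\le c'/n\}$, and its support accumulates only on $\Sigma$.

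On each strip, apply the coarea formula with $s=n(w_{j,n}-w_{l,n})\in[-c',c']$. By genericity, the level sets converge in $C^1$ to $\{w_j=w_l\}$.

Triple ties form a compact set of zero $(p-2)$-dimensional measure. Since $n^2g_n$ is bounded, a small neighbourhood of this set contributes arbitrarily little to $n^3\int g_n$. Away from it, each point of $\Sigma$ has exactly one pair tied at the median. By (12) and dominated convergence,

$$n^3\int g_n\to\int_\Sigma\int_{\mathbb R}\frac q2\Big(\frac J{2q}-\frac{|s|}J\Big)_+^2\frac{ds}J=\frac{\mathcal J}{24q^2}.$$

In particular, $C_n$ is eventually non-convex if $\mathcal J>0$.

**Ellipsoids.** Let $M$ be a symmetric matrix and $v\in\mathbb R^p$. The ellipsoid $\{v/n+(q_nI+M/n)u:|u|\le1\}$ has radial function

$$q_n+\big(\langle\theta,M\theta\rangle+\langle v,\theta\rangle\big)/n+O(n^{-2}),$$

uniformly for bounded $(M,v)$. Every $P\in\mathcal P$ arises in this way, and the ellipsoid eventually contains $C_n$ if $P>Z$. Hence $\limsup n\,\mathrm{THK}^{\rm ell}\le q^{p-1}\mathcal E$.

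Conversely, a nearly optimal ellipsoid contains the centred ball of radius $q_n-c/n$, and exceeds its volume by $O(1/n)$. Its semi-axes are all at least $q_n-c/n$, so the volume bound makes them all $q_n+O(1/n)$. Containment of the ball then forces its centre to be $O(1/n)$.

It thus has the form above with $(M,v)$ bounded. Every subsequential limit $P$ satisfies $P\ge Z$, which gives the matching lower bound. ∎

### D.2 Proof of Theorem 8

**Convergence.** Given the marks, any vector $(T_{j_2}-T_{j_1},\dots,T_{j_r}-T_{j_1})$ with distinct indices has a density. By Sard's theorem, the $w_j$ are almost surely generic. Apply Lemma 13 to (11) through Skorokhod's representation, and let $k\to\infty$. This gives (2) and the limit of $\mathbb P(C\text{ is convex})$.

If $T_1$ and $-T_{-1}$ exceed twice the uniform bound on the marks, then $\Sigma$ is empty. So $\mathbb P(\mathcal J=0)>0$. If $\mathcal J>0$, then $Z$ is not differentiable. Hence $Z\notin\mathcal P$ and $\mathcal E>0$.

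**Mean.** The computation combines mass transport on $\mathbb Z$ with the coarea formula, as in Kac–Rice arguments. Let $Z_k$ be the limiting median over windows of indices centred at $k$. At each $\theta$, the sequence $(Z_k(\theta))_k$ lists the values $w_j(\theta)$ in increasing order. Define

$$\Pi(j,k)=\sum_{l>j}\int_{\{w_j=w_l=Z_k=Z_{k-1}\}}|\nabla(B_l-B_j)|^3 .$$

Then $\mathcal J=\sum_j\Pi(j,0)$. The spacings and marks form a stationary sequence, so $\mathbb E\,\Pi(j,0)=\mathbb E\,\Pi(0,-j)$. Apart from triple ties, each point of $\{w_0=w_l\}$ is counted for exactly one $k$. Therefore

$$\mathbb E\mathcal J=\mathbb E\sum_{l\ge1}\int_{\{B_l-B_0=T_l\}}|\nabla(B_l-B_0)|^3=\varphi\int_0^\infty\mathbb E\int_{\{B_1-B_0=t\}}|\nabla(B_1-B_0)|^3\,dt .$$

The second equality holds because $(T_l)_{l\ge1}$ is a Poisson process of rate $\varphi$, independent of the marks.

By the coarea formula, the right side equals $\varphi\,\mathbb E\int_{\{B_1>B_0\}}|\nabla(B_1-B_0)|^4d\theta$. The gradient vanishes almost everywhere on $\{B_1=B_0\}$, so symmetry gives $\mathbb E\mathcal J=\varphi\mathcal M/2$. This proves (3), and shows that $\mathbb P(\mathcal J>0)>0$ when $\mathcal M>0$. ∎

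### D.3 Proof of Proposition 9

**Part 1.** Suppose $\mathcal M=0$, and fix $\theta_1\ne\theta_2$. Then $I_{\theta_1}-I_{\theta_2}$ is $\nu$-almost surely constant. Since $h>0$, it is constant in $u\in\mathbb S$ for $P_X$-almost every $x'$.

Let $\varepsilon=1$ and $a_i=q\theta_i+b$. The even part in $u$ shows that $\langle u,a_1\rangle^2-\langle u,a_2\rangle^2$ is constant. Taking $u\perp a_1$ and then $u\perp a_2$ shows that the constant is zero. So $a_1=\pm a_2$, which fails for a suitable pair $\theta_1,\theta_2$.

Let $\varepsilon=0$. The odd part shows that $g=\psi_{\theta_1}-\psi_{\theta_2}$ vanishes $P_X$-almost everywhere. Hence $2\lambda g=Ag=K_xv$, where $v=\nabla L(q\theta_1)-\nabla L(q\theta_2)\ne0$. It follows that $K(X,x)v=0$ almost surely, a contradiction.

**Part 2.** In the present units, $L(v)=p^{-1/2}\sum_l\log\cosh\langle\gamma_l,v\rangle$ for a basis $(\gamma_l)$ of $\mathbb R^p$. Suppose $\mathcal E=0$, that is, $Z\in\mathcal P$. On some open set, $Z$ equals one of the $w_j$. By analyticity, $w_j\in\mathcal P$.

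The terms of $w_j$ carrying $\varepsilon$ belong to $\mathcal P$, and $\psi_\theta$ is odd in $\theta$. Taking even parts gives

$$\sum_l\langle\theta,M\gamma_l\rangle\tanh(q\langle\gamma_l,\theta\rangle)\in\mathcal P,\qquad M=K_x^*A^{-1}K_x\ne0.$$

Choose a great circle $\theta(t)$ on which the forms $\langle\gamma_l,\cdot\rangle$ are pairwise non-proportional and some $\langle\cdot,M\gamma_l\rangle$ is non-zero. Continue the sum to complex $t$.

The $l$-th hyperbolic tangent has non-real poles. They lie on the vertical lines through the real zeros of $\langle\gamma_l,\theta(t)\rangle$, and these lines are distinct for distinct $l$. A non-zero coefficient $\langle\theta(t),M\gamma_l\rangle$ has only real zeros. So the sum has a pole, and it cannot be a trigonometric polynomial. ∎
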